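# Absolute convergence and divergence of the multiscale support vector regression method with noise inside the tube

Claude

*Autonomous unpublished manuscript*

In this paper, we ask whether the multiscale support vector regression (SVR) method of Xu, Lu and Zhong has a limit when the noise does not decay with the level. We use compactly supported Sobolev kernels of Wendland type and assume that the scaled native norms decrease with the level, as they do for Wendland kernels when the radius is halved. Suppose that the radii halve within a bounded number of levels and that the noise does not exceed the cut-off parameter. For a target in the native space, we prove that the absolute values of all corrections sum to an $L^2$ function. The bound is independent of the sampling sets, the noise and the regularization parameters. Rough targets are covered on separated sampling sets. The condition on the radii is also necessary: whenever it fails, there are quasi-uniform sampling sets and noise inside the tube for which the iterates do not even converge weakly.

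**Keywords:** multiscale analysis; support vector regression; radial basis functions; absolute convergence

**AMS Subject Classifications:** 65D12; 41A30; 46E22

## 1. Introduction

Compactly supported radial basis functions give sparse systems for scattered data approximation, but no single support radius provides both accuracy and good conditioning [1]. Multiscale methods avoid this conflict by fitting successive residuals with narrower and narrower kernels [2]. Their convergence on bounded domains was proved by Wendland [3]. Recent adaptive and greedy variants can be found in [4–6].

For noisy data it is natural to fit each residual by SVR [7,8], whose loss $|t|_\epsilon=(|t|-\epsilon)_+$ ignores errors inside a tube. Xu, Lu and Zhong [9] analysed the resulting sums $f_n=s_1+\dots+s_n$; see [10] for a related method for ill-posed problems. With noise level $\delta$, cut-off $\epsilon=\delta$, quasi-uniform sampling and suitable smallness conditions, they obtained

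$$\|f^*-f_n\|_{L^2(\Omega)}\le C\Big(p^n\|f^*\|_{H^\tau(\Omega)}+\frac{\delta}{1-p}\Big),\qquad p<1.$$

This keeps $f_n$ near the target, but it allows a new correction of size $\delta$ on every level. *Does the method settle down, or can it follow the noise forever?* We have not found this question in the literature.

The closest results concern projection methods. If the target lies in every tube, no step increases the native-space distance to it, and the steps are square summable. This Fejér property is familiar from online regression [11] and extends to varying norms [12]. It does not imply norm convergence [13,14]. Güntürk and Thao [15] obtained absolute convergence for products of projections onto finitely many subspaces satisfying a regularity condition. Here there are infinitely many constraints, at arbitrary sites, and the norms are not uniformly equivalent.

We show that the answer is decided by the support radii $\eta_k\downarrow0$. Assume that the kernel is of Wendland type, that the scaled norms decrease (A1 and A2 below), and that the noise lies inside the tube.

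- If $\eta_{k+M}\le\eta_k/2$ for some $M$ and all $k$, then for arbitrary sampling sets, nested or not,
$$\Big\|\sum_{k\ge1}|s_k|\Big\|_{L^2(\mathbb R^d)}\le C\|f^*\|_{H^\tau(\Omega)}.$$
Thus $f_n$ converges in $L^2$ and almost everywhere, though in general not to $f^*$. On separated sets, the total weight of all support vectors on all levels is bounded as well.
- If there is no such $M$, then for suitable noise on pairwise disjoint quasi-uniform sets even the numbers $\int_\Omega f_n$ diverge.

The reason for convergence is that a correction reduces the error at a point unless the error has a zero nearby. Near a zero, shrinking the radius dissipates a fixed fraction of the local energy. We localize the energy by exponential conjugation, an idea of Combes and Thomas [16], and sum by a stopping-time argument in the style of John and Nirenberg [17]. The divergent example uses the fact, also exploited in [13,14], that many nearly equal projections can move a vector far at little cost in norm.

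Section 2 fixes the assumptions and recalls the algorithm. Sections 3 and 4 prove absolute convergence for smooth and rough targets. Section 5 proves that the condition on the radii is necessary, and Section 6 gives further examples on sharpness.

## 2. Preliminary and Algorithm

### 2.1. *Scaled kernels and native spaces*

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. We denote by $E$ an extension operator bounded from $H^\beta(\Omega)$ to $H^\beta(\mathbb R^d)$ for every $\beta\ge0$ [3,18]. Throughout, $1\ge\eta_1\ge\eta_2\ge\dots>0$ and $\eta_k\to0$.

**Assumption 2.1**

- **A1** *$\Phi(x)=\phi(|x|)$, where $\phi$ is Lipschitz, nonincreasing, positive on $[0,1)$ and zero on $[1,\infty)$, with $\phi(0)=1$. For some $\tau>d/2$,*
$$\widehat\Phi(\omega)\asymp(1+|\omega|^2)^{-\tau}.\tag{1}$$
- **A2** *$\widehat\Phi(\eta_{k+1}\omega)\ge\widehat\Phi(\eta_k\omega)$ for all $k$ and $\omega$.*
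- **A3** *There is $M\in\mathbb N$ such that $\eta_{k+M}\le\eta_k/2$ for all $k$.*

Condition A1 is always in force. It holds for the normalized Wendland kernels $\Phi_{d,\ell}$ with $\ell\ge1$, or with $\ell=0$ and $d\ge3$ [1, Theorem 10.35]. It is inherited by restrictions to lower dimensions, since the transform is then integrated over the omitted variables.

The function $\Phi_k=\eta_k^{-d}\Phi(\cdot/\eta_k)$ is the reproducing kernel of $H^\tau(\mathbb R^d)$ with the norm

$$\|u\|_k^2=(2\pi)^{-d/2}\int\frac{|\widehat u(\omega)|^2}{\widehat\Phi(\eta_k\omega)}\,d\omega\asymp\eta_k^d\|u(\eta_k\cdot)\|_{H^\tau}^2 .$$

In particular $\|u\|_{L^2}\le C\|u\|_k$, and A2 says that $\|u\|_{k+1}\le\|u\|_k$.

Fix an integer $K\ge\tau$. If smooth functions $\psi_j$ satisfy $\sum_j|\partial^\kappa\psi_j|^2\le\eta_k^{-2|\kappa|}$ for $|\kappa|\le K$, then

$$\sum_j\|\psi_ju\|_k^2\le C\|u\|_k^2.\tag{2}$$

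After scaling, this follows from the Leibniz rule and interpolation between $L^2$ and $H^K$. The same argument with bump functions, followed by the Sobolev embedding, gives

$$\sum_j|u(y_j)|^2\le C\|u\|_{H^\beta}^2,\qquad\beta>d/2,\tag{3}$$

whenever each unit cube contains a bounded number of the points $y_j$.

### 2.2. *Monotonicity of the scaled norms*

Put $\Lambda(t)=t^2(1+t^2)^{\tau-1}$ and $|u|_k^2=\int\Lambda(\eta_k|\omega|)|\widehat u(\omega)|^2d\omega$.

**Lemma 2.2** *There are $\mu_0\in(0,1/2]$ and $c>0$, depending only on $\Phi$, such that*
$$1/\widehat\Phi(\omega)-1/\widehat\Phi(\mu\omega)\ge c\Lambda(|\omega|),\qquad0<\mu\le\mu_0 .$$

*Proof* Since $\Phi\ge0$ has compact support,
$$\widehat\Phi(0)-\widehat\Phi(\omega)=(2\pi)^{-d/2}\int\Phi(x)(1-\cos x\cdot\omega)\,dx\asymp\min(1,|\omega|^2).$$
By (1), $1/\widehat\Phi(\omega)-1/\widehat\Phi(0)\asymp\Lambda(|\omega|)$. It remains to note that $\Lambda(\mu t)\le\mu^{2\min(1,\tau)}\Lambda(t)$. □

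The next lemma shows that A2 covers the usual choices, including mesh halving.

**Lemma 2.3** *Let $\mu_k=\eta_{k+1}/\eta_k$. Condition A2 holds in each of the following cases:*

(a) *$\mu_k\le\mu_0$ for all $k$;*

(b) *$\phi(|\cdot|)$ is positive definite on $\mathbb R^{d+2}$, and the $\mu_k$ are arbitrary;*

(c) *$\Phi=\Phi_{d,\ell}$ and $\mu_k\in\{1,\frac12,\frac14,\dots\}$ for all $k$.*

*Proof* Case (a) follows from Lemma 2.2. Case (b) follows from the identity $(\mathcal F_d\phi)'(t)=-t\,\mathcal F_{d+2}\phi(t)$ for radial Fourier transforms.

For (c), let $D=d+2\ell$ and $m=\lfloor D/2\rfloor+1$. We use the convolution representation of [1, Section 10.5]. Up to a positive constant,
$$t^{D+m}\mathcal F_d\phi(t)=\int_0^t(t-r)^mr^{D/2}J_{D/2-1}(r)\,dr,$$
whose Laplace transform is a multiple of $z^{-m}(1+z^2)^{-(D+1)/2}$. For odd $D$ this function is therefore a multiple of the $m$-fold convolution of $1-\cos t$, and
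$$\mathcal F_d\phi(t)=c\int_{r_i\ge0,\ \sum r_i=1}\ \prod_{i=1}^m\frac{1-\cos tr_i}{t^2}\,dr .$$
For even $D$ the last factor is replaced by $G(tr_m)/t$, where $G(t)=\int_0^tJ_0$. It suffices to show that every factor is nonnegative and does not decrease when $t$ is halved.

Clearly $0\le1-\cos t\le4(1-\cos\frac t2)$. Let $j_1<j_2<\dots$ be the positive zeros of $J_0$. The areas of the successive arches of $|J_0|$ decrease [19]. Moreover $j_2>2j_1$, $G(j_2)>0.66$ and $G(j_3)<1.27$ [20, Tables 9.5 and 11.1]. Hence $G\ge0$. On $(0,j_2]$ the mean $G(t)/t$ decreases, because $J_0$ decreases on $[0,j_1]$ and is nonpositive on $[j_1,j_2]$. For $t\ge j_2$ we have $G(t)\le G(j_3)<2G(j_2)\le2G(t/2)$. □

### 2.3. *The multiscale SVR algorithm*

On level $k$ we are given a set $X_k\subset\Omega$ of $N_k\ge1$ sites, data $g_k:X_k\to\mathbb R$, and parameters $\epsilon_k\ge0$ and $\gamma_k>0$. We write $h_k$ for the fill distance of $X_k$ and $q_k$ for the least distance between two of its points.

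**Algorithm 1** [9] Set $f_0=0$. For $k=1,2,\dots$, compute
$$s_k=\arg\min_{s\in H^\tau(\mathbb R^d)}\Big(\frac1{N_k}\sum_{y\in X_k}|g_k(y)-f_{k-1}(y)-s(y)|_{\epsilon_k}+\gamma_k\|s\|_k^2\Big),\qquad f_k=f_{k-1}+s_k .$$

The functional is continuous and strongly convex. Its minimizer is characterized by

$$s_k=\sum_{y\in X_k}\alpha_k(y)\Phi_k(\cdot-y),\qquad2\gamma_kN_k\alpha_k(y)\in\partial|\cdot|_{\epsilon_k}\big(g_k(y)-f_k(y)\big).\tag{4}$$

We say that $F$ *lies in the $k$th tube* if $|F-g_k|\le\epsilon_k$ on $X_k$. By (4), $\pm\alpha_k(y)>0$ implies $\pm(g_k-f_k)(y)\ge\epsilon_k$. Every such $F$ therefore satisfies

$$\alpha_k(y)\big(F(y)-f_k(y)\big)\ge0,\qquad y\in X_k.\tag{5}$$

We call the sets *separated* if $q_k\ge c_0\eta_k$ for some $c_0\in(0,1]$ and all $k$. In that case we fix $\chi\in C_c^\infty(B(0,\frac12))$ with $\chi(0)=1$ and put $\chi_{k,y}=\chi((\cdot-y)/(c_0\eta_k))$. For $y\in X_k$ these bumps have disjoint supports, and $\|\chi_{k,y}\|_k\le C\eta_k^{d/2}$.

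## 3. Absolute convergence for smooth functions

In this section A1–A3 hold. Replacing $M$ by a multiple, we may assume $\eta_{k+M}\le\mu_0\eta_k$. To prepare for Section 4, we let the comparison function depend on the level. Let $F_k\in H^\tau(\mathbb R^d)$ lie in the $k$th tube, let $F_0=0$, and put

$$e_k=F_k-f_k,\qquad b_k=F_k-F_{k-1},\qquad v_k=e_k+s_k=e_{k-1}+b_k .$$

Our weights are built from $\rho(x)=\prod_{i=1}^d\operatorname{sech}x_i$.

**Lemma 3.1** *Let $w=\rho(\theta(\cdot-z)/\eta_k)$ with $z\in\mathbb R^d$ and $0\le\theta\le1$. Put $\tilde s_k=\sum_yw(y)\alpha_k(y)\Phi_k(\cdot-y)$. There is $C_0\ge1$, depending only on $\Phi$, such that*
$$\|ws_k-\tilde s_k\|_k\le C_0\theta\|\tilde s_k\|_k .$$
*If $4C_0\theta\le1$, then $\|\tilde s_k\|_k\le2\|ws_k\|_k$ and*
$$(1-8C_0^2\theta^2)\|we_k\|_k^2+\tfrac12\|ws_k\|_k^2\le\|wv_k\|_k^2.\tag{6}$$

*Proof* By scaling, assume $\eta_k=1$ and $z=0$. Let $\mathfrak m=\sum_yw(y)\alpha_k(y)\delta_y$, so that $\tilde s_k=\Phi*\mathfrak m$. For $\sigma\in\{\pm1\}^d$ put
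$$\pi_\sigma(x)=2^{-d}e^{\theta\sigma\cdot x}w(x)=\prod_i\tfrac12(1+\sigma_i\tanh\theta x_i),\qquad\Psi_\sigma(x)=(e^{-\theta\sigma\cdot x}-1)\Phi(x).$$
Since $1/w(y)=2^{-d}\sum_\sigma e^{\theta\sigma\cdot y}$ and $\sum_\sigma\pi_\sigma=1$,
$$ws_k-\tilde s_k=\sum_\sigma\pi_\sigma\,(\Psi_\sigma*\mathfrak m).$$

Using a smooth cut-off, write $\Psi_\sigma=\zeta\Phi$, where $\zeta$ is supported in $B(0,2)$ and is $O(\theta)$ together with each derivative. Then $|\widehat\zeta(\xi)|\le C\theta(1+|\xi|^2)^{-\tau-d}$. From (1) and
$$(1+|\omega-\xi|^2)^{-\tau}\le2^\tau(1+|\xi|^2)^\tau(1+|\omega|^2)^{-\tau}$$
we get $|\widehat\Psi_\sigma|\le C\theta\widehat\Phi$. Thus $\|\Psi_\sigma*\mathfrak m\|_k\le C\theta\|\tilde s_k\|_k$. Multiplication by $\pi_\sigma$ is uniformly bounded by (2), which proves the first claim. The triangle inequality then gives $\|\tilde s_k\|_k\le2\|ws_k\|_k$.

By the reproducing property and (5), $(we_k,\tilde s_k)_k=\sum_yw(y)^2\alpha_k(y)e_k(y)\ge0$. Hence
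$$2(we_k,ws_k)_k\ge-4C_0\theta\|we_k\|_k\|ws_k\|_k\ge-8C_0^2\theta^2\|we_k\|_k^2-\tfrac12\|ws_k\|_k^2 .$$
Expanding $\|we_k+ws_k\|_k^2$ gives (6). □

From now on $a=1/(4C_0)$. Summing (6) over the levels gives a local energy estimate.

**Lemma 3.2** *Let $m\ge1$, and let $w=\rho(a(\cdot-z)/\eta_m)$ or $w\equiv1$. Put $R=\|wv_m\|_m+\sum_{k>m}\|wb_k\|_k$. Then*
$$\sup_{k\ge m}\|wv_k\|_k^2+\sum_{k\ge m}\big(\|ws_k\|_k^2+|we_k|_k^2\big)\le CR^2 .$$

*Proof* On level $k\ge m$, (6) holds with $\theta_k=a\eta_k/\eta_m$ or with $\theta_k=0$. By A3, $\sum_k\theta_k^2\le2Ma^2$. By (6) and A2,
$$\|we_k\|_k^2\le(1+16C_0^2\theta_k^2)\|wv_k\|_k^2,\qquad\|wv_{k+1}\|_{k+1}\le\|we_k\|_k+\|wb_{k+1}\|_{k+1}.$$
So $\|wv_k\|_k$ and $\|we_k\|_k$ are at most $CR$.

The quadratic form $D_k(u)=\|u\|_k^2-\|u\|_{k+1}^2$ is nonnegative. Using (6) and $e_k=v_{k+1}-b_{k+1}$, we obtain
$$\tfrac12\|ws_k\|_k^2+D_k(we_k)\le\|wv_k\|_k^2-\|wv_{k+1}\|_{k+1}^2+C\theta_k^2R^2+CR\|wb_{k+1}\|_{k+1}.$$
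The left-hand sides therefore sum to at most $CR^2$.

Finally, Lemma 2.2 gives $|we_k|_k^2\le C\sum_{i=k}^{k+M-1}D_i(we_k)$. Since $e_j-e_{j-1}=b_j-s_j$ and $D_i^{1/2}\le\|\cdot\|_j$ for $j\le i$,
$$D_i(we_k)^{1/2}\le D_i(we_i)^{1/2}+\sum_{k<j\le i}\big(\|ws_j\|_j+\|wb_j\|_j\big).$$
Squaring and summing completes the proof. □

Near the zeros of a function, the dissipated quantity $|u|_k$ controls the full norm.

**Lemma 3.3** *Let $Z\subset\mathbb R^d$ be $\eta_k$-separated. Suppose that $u\in H^\tau(\mathbb R^d)$ has a zero $y_z$ within distance $(1+\sqrt d)\eta_k$ of each $z\in Z$. Let smooth functions $\psi_z$ satisfy $\eta_k^{|\kappa|}|\partial^\kappa\psi_z(x)|\le e^{-a|x-z|/(2\eta_k)}$ for $|\kappa|\le K$. Then*
$$\sum_{z\in Z}\|\psi_zu\|_k^2\le C|u|_k^2 .$$

*Proof* Assume $\eta_k=1$. Write $u=u_0+u_1$, where $\widehat u_0$ is the restriction of $\widehat u$ to the unit ball. Then
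$$\|u_1\|_{H^\tau}+\sum_{1\le|\kappa|\le K}\|\partial^\kappa u_0\|_{H^\tau}\le C|u|_k .$$
The contribution of $u_1$ is bounded by (2). For $u_0$ we use
$$u_0(y_z+x)=-u_1(y_z)+\int_0^1x\cdot\nabla u_0(y_z+tx)\,dt .$$
Applying (3) to translates of the family $(y_z)$ yields
$$\sum_z|\partial^\kappa u_0(y_z+x)|^2\le C(1+|x|^2)|u|_k^2,\qquad0\le|\kappa|\le K .$$
Multiply by $e^{-a|x|}$ and integrate. The Leibniz rule gives $\sum_z\|\psi_zu_0\|_{H^K}^2\le C|u|_k^2$. □

We can now prove the central estimate. Put $S_k=\sum_y|\alpha_k(y)|\Phi_k(\cdot-y)$, so that $|s_k|\le S_k$.

**Proposition 3.4** *For every $\lambda>1$,*
$$\Big\|\sum_{k\ge1}|s_k|\Big\|_{L^2(\mathbb R^d)}^2\le C\sum_{k\ge1}\lambda^k\|b_k\|_k^2,$$
*where $C$ depends only on $\Phi$, $M$ and $\lambda$. For separated sets, $|s_k|$ may be replaced by $S_k$, with $C$ depending also on $c_0$.*

*Proof* Denote the sum on the right by $H^2$, and assume that it is finite.

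A *node* is a pair $(k,Q)$, where $Q$ is a half-open dyadic cube with side length in $[\eta_k,2\eta_k)$. Write $(k,Q)\preceq(m,P)$ if $k\ge m$ and $Q\subset P$. Call $(k,Q)$ *critical* if $e_k$ has a zero in $Q+B(0,\eta_k)$. With $z_Q$ the centre of $Q$, put
$$w_{k,Q}=\rho\big(a(\cdot-z_Q)/\eta_k\big),\qquad A(k,Q)^2=\|w_{k,Q}v_k\|_k^2+\sum_{i>k}\lambda^{i-k}\|w_{k,Q}b_i\|_i^2 .$$

*Step 1: a packing estimate.* We claim that, for every node $(m,P)$,
$$\sum_{\text{critical }(k,Q)\preceq(m,P)}A(k,Q)^2\le C_1A(m,P)^2,\qquad\sum_{\text{all critical }(k,Q)}A(k,Q)^2\le CH^2,\tag{7}$$
where we may take $C_1>1$.

Let $w=w_{m,P}$ and $\psi_Q=w_{k,Q}/w$. We have $\rho(x)\asymp e^{-|x|_1}$, and each derivative of $\rho^{\pm1}$ is bounded by a multiple of $\rho^{\pm1}$. Since $|z_Q-z_P|_1\le d\eta_m$,
$$\eta_k^{|\kappa|}|\partial^\kappa\psi_Q(x)|\le C\exp\big(-a(\eta_k^{-1}-\eta_m^{-1})|x-z_Q|_1\big),\qquad|\kappa|\le K.$$

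There are at most $M$ levels $k\ge m$ with $\eta_k>\eta_m/2$, and each has at most $2^d$ cubes in $P$. For these nodes, (2) gives $\|w_{k,Q}v_k\|_k\le C\|wv_k\|_k$. On every other level, apply Lemma 3.3 to $we_k$ and (2) to $ws_k$. This gives
$$\sum_{Q\subset P,\ (k,Q)\text{ critical}}\|w_{k,Q}v_k\|_k^2\le C\big(|we_k|_k^2+\|ws_k\|_k^2\big).$$
By Lemma 3.2, these terms have total at most $CR^2$. By the Cauchy–Schwarz inequality, $R\le CA(m,P)$.

On both kinds of level, (2) also gives $\sum_{Q\subset P}\|w_{k,Q}b_i\|_i^2\le C\|wb_i\|_i^2$ for $i>k$, because $\eta_i\le\eta_k$. Since $\sum_{m\le k<i}\lambda^{i-k}\le C\lambda^{i-m}$, the first inequality in (7) follows. The second follows in the same way with $m=1$, $w\equiv1$ and $\psi_Q=w_{k,Q}$; in that case Lemma 3.3 applies on every level.

*Step 2: the critical nodes.* The *generation* of a critical node is the number of critical nodes above it in the order $\preceq$, including itself. Let $G_j$ be the sum of $A(k,Q)^2$ over generation $j$, and let $T_j=\sum_{i\ge j}G_i$. Every critical node of generation at least $j$ lies below exactly one of generation $j$. By (7), $T_1\le CH^2$ and $T_j\le C_1G_j=C_1(T_j-T_{j+1})$. Hence
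$$G_j\le C(1-1/C_1)^{j-1}H^2 .$$

The weight $w_{k,Q}$ is bounded below on $Q+B(0,\eta_k)$, so (6) gives
$$\|s_k\|_{L^2(Q)}\le C\|w_{k,Q}s_k\|_k\le CA(k,Q).\tag{8}$$
Two nodes with intersecting cubes are comparable, so the cubes of one generation are disjoint. Therefore
$$\Big\|\sum_{\text{critical }(k,Q)}|s_k|\mathbf 1_Q\Big\|_{L^2}\le C\sum_jG_j^{1/2}\le CH.\tag{9}$$

*Step 3: the other nodes.* Let $x\in Q$, where $(k,Q)$ is not critical. Then $e_k$ has constant sign on $B(x,\eta_k)$. By (5) and $\Phi\ge0$, every nonzero term $\alpha_k(y)\Phi_k(x-y)$ has the sign of $e_k(x)$. Thus
$$S_k(x)=|s_k(x)|=|v_k(x)|-|e_k(x)| .$$
At critical nodes we still have $|v_k|-|e_k|\ge-|s_k|$. Moreover $|v_k|\le|e_{k-1}|+|b_k|$ and $e_0=0$, so $\sum_{k\le n}(|v_k|-|e_k|)\le\sum_k|b_k|$ for every $n$. It follows that
$$\sum_{\text{noncritical }(k,Q)}S_k\mathbf 1_Q\le\sum_k|b_k|+\sum_{\text{critical }(k,Q)}|s_k|\mathbf 1_Q .$$
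Together with (9) and $\sum_k\|b_k\|_{L^2}\le CH$, this proves the first assertion.

For separated sets, Lemma 3.1 with $w=w_{k,Q}$ gives
$$|w(y)\alpha_k(y)|=|(\tilde s_k,\chi_{k,y})_k|\le C\eta_k^{d/2}A(k,Q).$$
Only boundedly many sites lie in $Q+B(0,\eta_k)$. Hence $\|S_k\|_{L^2(Q)}\le CA(k,Q)$, and using this in place of (8) gives (9) for $S_k$. □

**Theorem 3.5** *Let A1–A3 hold, and let $f^*\in H^\tau(\Omega)$ lie in every tube. The sets $X_k$ and the parameters $\epsilon_k,\gamma_k$ are otherwise arbitrary. Then, for all $m\ge0$,*
$$\Big\|\sum_{k>m}|s_k|\Big\|_{L^2(\mathbb R^d)}+\Big\|\sup_{n\ge m}|f^*-f_n|\Big\|_{L^2(\Omega)}\le C\|E(f^*-f_m)\|_{m+1},\tag{10}$$
*where $C$ depends only on $\Phi$ and $M$. For $m=0$ the right-hand side is at most $C\|f^*\|_{H^\tau(\Omega)}$, with $C$ depending also on $\Omega$. In particular, $\sum_ks_k$ converges in $L^2(\mathbb R^d)$ and absolutely almost everywhere.*

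*Proof* The levels $k>m$ form a run of Algorithm 1 with data $g_k-f_m$, and $E(f^*-f_m)$ lies in all its tubes. Apply Proposition 3.4 with $\lambda=2$ and this comparison function on every level. Only the first increment is nonzero, which bounds the first term in (10). The second is bounded by means of $|f^*-f_n|\le|f^*-f_m|+\sum_{k>m}|s_k|$. Convergence in $L^2$ follows by dominated convergence. □

Estimate (10) also strengthens the known error bound. Under its sampling and smallness hypotheses, [9, Theorem 5.1] gives
$$\|E(f^*-f_k)\|_{k+1}\le p\|E(f^*-f_{k-1})\|_k+C\delta_k$$
with $p<1$, where $\delta_k=\epsilon_k$ is the noise level. If, in the setting of Theorem 3.5, this recursion holds merely for $k\le m$, then
$$\Big\|\sup_{n\ge m}|f^*-f_n|\Big\|_{L^2(\Omega)}\le C\Big(p^m\|f^*\|_{H^\tau(\Omega)}+\sum_{j<m}p^j\delta_{m-j}\Big).$$
Later levels may be badly sampled and arbitrarily noisy, provided that their tubes contain the target.

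The proof uses only the form of $s_k$ and the sign condition (5). For exact data, Theorem 3.5 therefore also applies to multiscale interpolation and penalized least squares on arbitrary sets, including adaptively chosen ones.

## 4. Absolute convergence for rough functions

A rough target cannot serve as a comparison function, so we replace it on each level by a smooth function with the same values at the sites.

**Theorem 4.1** *Let A1–A3 hold and let the sets $X_k$ be separated. Suppose that $f^*\in H^\beta(\Omega)$, $d/2<\beta\le\tau$, lies in every tube. Then*
$$\Big\|\sum_{k\ge1}|s_k|\Big\|_{L^2(\mathbb R^d)}+\sum_{k\ge1}\sum_{y\in X_k}|\alpha_k(y)|\le C\|f^*\|_{H^\beta(\Omega)},$$
*where $C$ depends only on $\Phi$, $M$, $c_0$, $\beta$ and $\Omega$.*

*Proof* Write $L=\|f^*\|_{H^\beta(\Omega)}$. Let $P_k$ be obtained from $Ef^*$ by restricting its Fourier transform to $|\omega|\le1/\eta_k$. Put
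$$r_k=Ef^*-P_k,\qquad U_k=\sum_{y\in X_k}r_k(y)\chi_{k,y},\qquad F_k=P_k+U_k .$$
Then $F_k\in H^\tau(\mathbb R^d)$ equals $f^*$ on $X_k$, so it lies in the $k$th tube. Estimating the disjoint bumps in the scaled $H^K$ norm and using (3), we find
$$\|U_k\|_k^2\le C\eta_k^d\sum_{y\in X_k}|r_k(y)|^2\le C\int(1+\eta_k^2|\omega|^2)^\beta|\widehat r_k|^2d\omega\le C\eta_k^{2\beta}L^2 .$$

For $k\ge2$ we have $\|P_k-P_{k-1}\|_k\le C\|P_k-P_{k-1}\|_{L^2}\le C\eta_{k-1}^\beta L$, and $\|U_{k-1}\|_k\le\|U_{k-1}\|_{k-1}$ by A2. Also $\|F_1\|_1\le CL$. By A3, $\|b_k\|_k\le C2^{-\beta k/M}L$ for all $k$.

Proposition 3.4 with $\lambda=2^{\beta/M}$ now gives $\|\sum_kS_k\|_{L^2}\le CL$. Every $S_k$ vanishes outside $\Omega+B(0,1)$, and $\int S_k=\|\Phi\|_{L^1}\sum_y|\alpha_k(y)|$. The Cauchy–Schwarz inequality gives the bound on the weights. □

## 5. Divergence for slowly decreasing radii

In the constructions of this section and the next, only A1 is assumed. Fix $\delta>0$, $\nu\ge1$ and $\epsilon_k=\epsilon\in[0,\delta]$. As in [9], let $0<\gamma_k\le C\eta_k^d$. We first show how to produce prescribed corrections.

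**Lemma 5.1** *There is $k_0$ with the following property. Let $Y_k\subset\Omega$ be pairwise disjoint sets, with $Y_k$ being $\eta_k$-separated and empty for $k<k_0$. Let*
$$s_k=\sum_{y\in Y_k}c_k(y)\Phi\big((\cdot-y)/\eta_k\big),\qquad|c_k(y)|\le\delta,\qquad f_k=s_1+\dots+s_k .$$
*Then there are pairwise disjoint sets $X_k\supset Y_k$ with $h_k\le\eta_k/\nu\le q_k$, and data $g_k$, for which Algorithm 1 returns these $s_k$. The data satisfy $|g_k-f^*|\le\delta$ if either*

(a) *$|f^*-f_k|\le\delta-\epsilon$ on $\Omega$, or*

(b) *$\epsilon=\delta$, $|f^*-f_k|\le\delta$ on $\Omega$, and $c_k(f^*-f_k)\ge0$ on $Y_k$.*

*Proof* Remove from $\Omega$ the sets $X_i$ with $i<k$ and the sets $Y_i$ with $i>k$. What remains is dense in $\Omega$. Extend $Y_k$ to a maximal $\eta_k/\nu$-separated subset $X_k$ of it. Then $h_k\le\eta_k/\nu$ and $N_k\le C\eta_k^{-d}$.

Set $c_k=0$ outside $Y_k$, and put $g_k=f_k+\epsilon\operatorname{sign}c_k$. With $\alpha_k=\eta_k^dc_k$, we have $2\gamma_kN_k|\alpha_k|\le C\delta\eta_k^d\le1$ for $k\ge k_0$. Hence (4) holds on every level. The noise bounds follow from the formula for $g_k$. □

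Next we move a zero of the error slowly along a segment and back. Let $L\ge4$ and $J\ge L^2$ be integers. Put $N=LJ$, $y_i=(i/J,0,\dots,0)$ and
$$\Pi_iu=u-u(y_i)\Phi(\cdot-y_i).$$
Starting from the constant $1$, apply $\Pi_0,\Pi_1,\dots,\Pi_N,\Pi_{N-1},\dots,\Pi_0$ in turn, and call the results $u_0,\dots,u_{2N}$.

**Lemma 5.2** *There is $C_*$, depending only on $\Phi$, such that*
$$\max_n\|u_n\|_\infty\le C_*,\qquad\int(1-u_N)\ge L\int\Phi,\qquad\|u_{2N}-(1-\Phi)\|_\infty\le C_*LJ^{-1/2}.$$

*Proof* For $n\le N$ we have $u_n=1-\sum_{i\le n}t_i\Phi(\cdot-y_i)$, where $t_0=1$ and the coefficients satisfy the renewal equation
$$\sum_{i\le n}t_i\,\phi\Big(\frac{n-i}J\Big)=1.\tag{11}$$
Subtracting consecutive equations gives
$$t_n=\sum_{i<n}t_i\Big[\phi\Big(\frac{n-1-i}J\Big)-\phi\Big(\frac{n-i}J\Big)\Big],$$
so $t_n\ge0$ by induction. By (11), the $t_i$ with $i/J$ in an interval of length $1/2$ sum to at most $1/\phi(1/2)$. Those with $i/J\in(j-1,j]$ sum to at least $1$, for $j=1,\dots,L$. Hence $L\le\sum t_i\le CL$, and $\|u_n\|_\infty\le C$ for $n\le N$. This also proves the integral bound.

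For the return, note that $\Pi_{i-1}u_i=u_{i-1}-t_i\Pi_{i-1}\Phi(\cdot-y_i)$ for $1\le i\le N$. On the native space of $\Phi$, each $\Pi_i$ is an orthogonal projection, and
$$\|\Pi_{i-1}\Phi(\cdot-y_i)\|_\Phi^2=1-\phi(1/J)^2\le C/J .$$
By induction on $j$, the difference $u_{N+j}-u_{N-j}$ has native norm at most $CJ^{-1/2}\sum_{i>N-j}t_i\le CLJ^{-1/2}$. The native norm dominates the supremum norm, and $u_0=1-\Phi$. The remaining claims follow. □

**Theorem 5.3** *Suppose that A1 holds and A3 fails, and let $\epsilon=\delta$. There are a constant target $f^*$, pairwise disjoint sets $X_k$ with $h_k\le\eta_k/\nu\le q_k$, and data with $|g_k-f^*|\le\delta$, such that $(f_n)$ is uniformly bounded and $\int_\Omega f_n$ diverges. Thus $f_n$ converges neither weakly in $L^2(\Omega)$, nor in measure, nor almost everywhere.*

*Proof* Since A3 fails, for all $N$ and $n$ there is a run of $4nN$ steps over which the radius falls by a factor less than $2$. Split its second half into $n$ blocks. One of them, from $k$ to $k+2N$, has $k\ge2nN$ and $\eta_{k+2N}/\eta_k\ge2^{-1/n}$. So there are arbitrarily late blocks of any given length on which the radii are as nearly equal as we please.

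Let $f^*\equiv c=\delta/(2C_*+1)$, and fix a closed cube $U\subset\Omega$. We construct the corrections in stages $j=1,2,\dots$, with $s_k=0$ between the stages. Stage $j$ uses $L=2^jL_0$, where $L_0$ is a large integer, and $J\ge L^2$ so large that $C_*LJ^{-1/2}\le1/L$. Let $e$ be the error at the start of the stage. It is Lipschitz, and we assume inductively that $\|e\|_\infty\le2c$.

Put $T=[-2,L+2]\times[-2,2]^{d-1}$, and choose a late block $k,\dots,k+2N$ as above. Cover at least half of $U$ by boxes $z+\eta_kT\subset U$ with disjoint interiors. In each box, visit the sites $z+\eta_ky_i$ in the order used in Lemma 5.2, one per level. At each site, subtract from the error the multiple of that level's kernel which makes the error vanish there. Displace the sites slightly so that none is ever used twice. Different boxes do not interact.

On a rescaled box, each step has the form $u\mapsto u-u(y')\Phi((\cdot-y')/r)$, with $y'$ close to $y_i$ and $r$ close to $1$. It has norm at most $2$ on bounded functions. The number of steps is fixed, $\Phi$ is Lipschitz, and the oscillation of $e$ on a box tends to zero with $\eta_k$. We can therefore choose the block and the displacements so that the errors $e_{k+n}=c-f_{k+n}$ satisfy
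$$\big|e_{k+n}(x)-e(x)\,u_n\big((x-z)/\eta_k\big)\big|\le c/L,\qquad x\in z+\eta_kT,\quad0\le n\le2N.\tag{12}$$
Outside the boxes the error is unchanged.

By (12), $|e_{k+n}|\le(2C_*+1)c=\delta$ throughout the stage. At its end, Lemma 5.2 gives
$$\|e_{k+2N}\|_\infty\le\|e\|_\infty+3c/L,\qquad\|e_{k+2N}-e\|_{L^1}\le Cc|U|/L,$$
because the remaining bump $\Phi$ occupies a fraction $O(1/L)$ of each box. Summing over the stages shows that, for $L_0\ge3$, every stage starts with $\|e\|_\infty\le2c$ and $\|e-c\|_{L^1}\le Cc|U|/L_0$. This closes the induction.

In the middle of the stage, (12) and Lemma 5.2 give
$$\int_\Omega(f_{k+N}-f_{k-1})=\int_U(e-e_{k+N})\ge\frac{c|U|L}{2|T|}\int\Phi-(1+C_*)\|e-c\|_{L^1}-\frac{c|U|}L .$$
Since $2|T|\le4^dL$, this is at least $c|U|\big(4^{-d}\int\Phi-C/L_0\big)$. For large $L_0$ it is a positive number independent of the stage. Hence $\int_\Omega f_n$ is not a Cauchy sequence.

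All amplitudes are at most $\delta$, and after each level the error vanishes at that level's active sites. Lemma 5.1(b) therefore realizes the construction as a run of Algorithm 1. □

Theorems 3.5 and 5.3 combine into a characterization.

**Theorem 5.4** *Let A1 and A2 hold. The following statements are equivalent.*

(i) *The radii satisfy A3.*

(ii) *In every run of Algorithm 1 whose tubes all contain a common $f^*\in H^\tau(\Omega)$, we have $\sum_k|s_k|\in L^2(\mathbb R^d)$.*

(iii) *In every such run, $f_n$ converges weakly in $L^2(\Omega)$.*

For the restriction of $\Phi_{d+2,\ell}$ to $\mathbb R^d$, Lemma 2.3(b) makes A2 automatic. For these kernels the equivalence holds for every nonincreasing sequence of radii in $(0,1]$ tending to zero.

## 6. Further examples

We keep the setting of Section 5 and a closed cube $U\subset\Omega$; the radii may now satisfy A3. By a *packing* on a late level $k$ we mean disjoint balls $B(y,\eta_k)\subset U$ that cover a fixed fraction of $U$, with centres not used before.

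### 6.1. *A tube narrower than the noise*

Let $\epsilon<\delta$, $f^*=0$ and $0<c\le(\delta-\epsilon)/2$. Choose successively levels $k$ so late that $f_{k-1}$ oscillates by at most $c$ on balls of radius $\eta_k$. On each ball of a packing, add $\mp c\,\Phi((\cdot-y)/\eta_k)$, with the minus sign if $f_{k-1}(y)\ge0$. Put $s_k=0$ on the other levels.

By induction $|f_k|\le2c$, so Lemma 5.1(a) applies. Since $\|s_k\|_{L^1}$ is bounded below on the chosen levels, the bounded sequence $(f_n)$ does not converge in measure. Thus $\epsilon=\delta$ is the smallest constant cut-off that guarantees convergence for all noise of size $\delta$.

The same example works for the squared loss with any bounded sequence $\gamma_k$. The optimality condition then reads $g_k=f_k+\gamma_kN_k\alpha_k$, and these data are bounded by $\delta$ when $c$ is small.

### 6.2. *No rate and no uniform convergence*

Let $\epsilon=\delta$ and $f^*\equiv\delta$. By Lemma 5.1(b), any corrections of the form given there, with nonnegative amplitudes and $\sum_ks_k\le\delta$, occur in some run.

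Given weights $W_k\to\infty$, choose late levels $k_j$ with $W_{k_j}\ge2^j$, and place bumps of height $2^{-j}\delta$ on a packing at level $k_j$. Then $\sum_kW_k\|s_k\|_{L^1}=\infty$. Hence no growing weight can be inserted in the sum in (10).

Alternatively, use single bumps of height $\delta$ with mutually disjoint supports on a sparse sequence of levels. Then $f_n$ does not converge uniformly, so convergence almost everywhere in Theorem 3.5 cannot be strengthened to uniform convergence.
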